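# Minimax Rates for Tri-level Distributionally Robust Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-level robust preference optimization (TPO) guards against shifts in group weights, prompts and preference labels. Its known guarantee bounds the parameter error by $\widetilde O((d/n_{\min})^{1/4})$, however small the robustness radii are. We prove a sharper bound for the same estimator under the same assumptions. The part that does not involve the group radius is parametric in the total sample size, and the fourth-root term shrinks with that radius and loses the factor $d^{1/4}$. For bounded margins, a matching lower bound determines the minimax rate jointly in the dimension, coverage, confidence, group radius and all group sizes, apart from a factor $(1+\log m)^{1/4}$ at very small radii. We also treat the exact Wasserstein objective, which the earlier theorem does not cover. With $m$ groups of size $n$, its prompt level costs $(n\log m)^{-1/4}$, a rate that a debiased estimator attains and empirical minimization does not.

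## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) fits a policy to pairwise comparisons. Jian and Yang (2026) make it robust at three levels through the TPO objective. For log-linear policies and fixed transport penalties, their Theorem 1 bounds the distance between the empirical and population minimizers by $\widetilde O((d/n_{\min})^{1/4})$, where $n_{\min}$ is the smallest group size.

That theorem leaves three questions. **First**, it does not show which level causes the slow rate, since the rate remains when every radius is zero. **Second**, it has no lower bound and gives no credit for data in the larger groups. **Third**, it concerns a fixed-penalty surrogate, whereas TPO is defined with optimized transport multipliers. Our contributions address these questions (Table 1).

- **A sharper guarantee for TPO.** Theorem 1 separates the error into a pooled parametric term and terms that vanish with the group radius. It needs no smoothness of the adversarial loss and no nondegeneracy of the worst-case weights.
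- **A matching minimax lower bound.** Theorem 2 shows that each term is necessary for every estimator, with arbitrary unequal group sizes.
- **The exact objective.** Theorem 3 gives upper and lower bounds when the multipliers are optimized, and shows that empirical minimization is then suboptimal.

**Table 1.** Squared parameter error for $m$ groups of size $n$, with bounded margins and constant confidence. Here $\rho$ is the group radius, $\lambda$ is the coverage, and $\chi\asymp\rho/\lambda$.

| Result | Objective | Squared error | Lower bound |
|---|---|---|---|
| Jian and Yang (2026) | fixed penalty | $\lambda^{-1}\sqrt{(d+\log m)/n}$ | none |
| Theorems 1 and 2 | fixed penalty | $\frac{d}{\lambda mn}+\frac{\chi\min\{d,\chi\}}{n}+\chi\min\{\chi,\sqrt{\log m/n}\}$ | matching |
| Theorem 3 ($d=2$) | exact | $(n\log m)^{-1/2}+\rho\sqrt{\log m/n}$ | matching |

## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked, and $\|v\|_\Sigma^2=v^\top\Sigma v$. We write $\sigma$ for the logistic function, $\varphi(s)=\log(1+e^{-s})$ and $[s]_+=\max\{s,0\}$. The letters $C,c$ denote positive universal constants.

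Group $g\in[m]$ supplies $n_g$ i.i.d. observations $U=(h,y^+,y^-)\sim P_g$, independently of the other groups. Each consists of a prompt embedding, a preferred response and a rejected response. We order the groups so that $n_1\le\dots\le n_m$, and put $N=\sum_g n_g$ and $\alpha_g=n_g/N$.

**The TPO objective.** For a feature map $\phi$, let $z(h)=\phi(h,y^+)-\phi(h,y^-)$. The DPO margin of a log-linear policy is $\beta\langle z(h),\theta-\theta_{\rm ref}\rangle$. Preference-level robustness with radius $\rho_g^S\in[0,1]$ gives the loss

$$\bar L_g(s)=\varphi(s)+\rho_g^S[s]_+=\max_{\varepsilon\in\{0,\rho_g^S\}}\{\varphi(s)+\varepsilon s\}.\tag{1}$$

Prompt-level robustness with penalty $\gamma>0$ gives

$$\ell^g_\theta(U;\gamma)=\sup_\zeta\Big\{\bar L_g\big(\beta\langle z(h+\zeta),\theta-\theta_{\rm ref}\rangle\big)-\tfrac\gamma2\|\zeta\|^2\Big\},$$

which we take to be measurable. Group-level robustness with radius $\rho\in[0,1]$ uses the set $\mathcal U$ of probability vectors $\omega$ with $\|\omega-\alpha\|_1\le2\rho$. For prompt radii $\rho_g^X$ and fixed penalties $\gamma_g>0$, define

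$$R_g(\theta)=\gamma_g\rho_g^X+\mathbb E_{P_g}\ell_\theta^g(U;\gamma_g),\qquad R(\theta)=\max_{\omega\in\mathcal U}\sum_g\omega_gR_g(\theta).$$

The exact objective $R^{\rm ex}$ replaces $R_g$ by

$$R_g^{\rm ex}(\theta)=\inf_{\gamma>0}\big\{\gamma\rho_g^X+\mathbb E_{P_g}\ell_\theta^g(U;\gamma)\big\}.$$

Hats denote empirical versions. We write $\theta^\star,\hat\theta,\theta^{\rm ex},\hat\theta^{\rm ex}$ for minimizers over $\Theta$ of $R,\hat R,R^{\rm ex},\hat R^{\rm ex}$, respectively.

## 3 Method

### 3.1 Finite-Sample Guarantees

The following assumptions are those of Jian and Yang (2026).

**Assumption 1 (Boundedness).** The features satisfy $\|\phi\|\le C_\phi$ at all clean and perturbed prompts. Also, $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$ and $\theta_{\rm ref}\in\Theta$.

**Assumption 2 (Coverage).** For each $g$ and $\theta\in\Theta$, the supremum defining $\ell_\theta^g(U;\gamma_g)$ has a measurable maximizer $\zeta_{g,\theta}(U)$. For all such maximizers and all $\omega\in\mathcal U$,
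$$\sum_g\omega_g\mathbb E_{P_g}\big[z(h+\zeta_{g,\theta})z(h+\zeta_{g,\theta})^\top\big]\succeq\lambda I,\qquad\lambda>0.$$

Set
$$G=2\beta C_\phi,\qquad M=2GB,\qquad\kappa=\frac{e^M}{(1+e^M)^2},\qquad\mu=\kappa\beta^2\lambda .$$
All margins lie in $[-M,M]$, and $\kappa M\le1$. On this interval, each branch of (1) has slope in $[-1,1]$ and second derivative at least $\kappa$. Hence $\ell_\theta^g$ is convex and $G$-Lipschitz in $\theta$. Its values lie in $[\varphi(M),\varphi(-M)]$, an interval of length $M$.

For $\delta\in(0,1)$, define
$$t=\log\frac e\delta,\qquad\chi=\frac{4C_\phi^2\rho}{\lambda},\qquad u=\max_{g\in[m]}\sqrt{\frac{t+\log g}{n_g}}.$$

**Theorem 1 (Finite-sample convergence of TPO).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta^\star\|^2\le\frac{C}{\kappa\mu}\left[\frac{d+t}{N}+\rho\min\left\{\chi,\ \frac{\min\{d,\chi\}+t}{n_1}+\kappa Mu\right\}\right].\tag{2}$$

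The proof is in Appendix A.1. It also covers any closed convex subset of $\mathcal U$ that contains $\alpha$, and arbitrary proportions $\alpha$ if $N$ is read as $\min_g n_g/\alpha_g$.

**Remark 1 (Comparison).** The squared bound of Jian and Yang is at least of order $Mr/\mu$, where $r^2=(d+\log(2m/\delta))/n_1$. It improves on the diameter of $\Theta$ only if $r\le C\mu B^2/M\le C\kappa M$. In that range, (2) is at most $CMr/\mu$, so it is never worse by more than a universal constant.

The gain can be polynomial. For fixed $M$, $\rho$ and $\delta$, with $\lambda\asymp C_\phi^2/d$, the group size needed for error $\epsilon B$ drops from $d^2(d+\log m)/\epsilon^4$ to $d^2\log(2m)/\epsilon^4$. If $\rho\le\sqrt{\lambda d/N}/C_\phi$, the rate is parametric in $N$, even when some groups have one observation.

### 3.2 Minimax Optimality

Call the problem *normalized* if $\beta=B=C_\phi=1$ and $\theta_{\rm ref}=0$. Define

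$$\mathcal E(v)=\min\left\{1,\ \frac{d+t}{\lambda N}+\frac{\chi\min\{d,\chi\}}{n_1}+\chi\min\{\chi,v\}\right\}.\tag{3}$$

In the normalized problem, (2) and the diameter bound give $\|\hat\theta-\theta^\star\|^2\le C\mathcal E(u)$. Indeed, $t/n_1\le u$ if $u\le1$, and $\min\{1,\chi^2\}\le\chi\min\{\chi,u\}$ if $u>1$.

**Theorem 2 (Minimax lower bound).** *Consider the normalized problem with $d,m\ge2$, $\lambda\le1/(8d)$, $\rho\le1/2$ and $\delta\le1/100$. Let the group sizes be arbitrary, let $\rho_g^S\le1/4$, and let $\gamma_g\rho_g^X$ be the same for all groups. Put*
$$u_*=\begin{cases}u,&\rho\ge\sqrt{(t+\log m)/N},\\ \sqrt{t/n_1},&\text{otherwise.}\end{cases}$$
*For every estimator $\check\theta$, possibly randomized and knowing $\phi$, there is an instance satisfying Assumptions 1 and 2 on which*
$$\|\check\theta-\theta^\star\|^2\ge c\,\mathcal E(u_*)$$
*with probability greater than $\delta$.*

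The proof is in Appendix A.2. The condition on $\lambda$ is mild, because taking traces shows that $\lambda\le4/d$ always holds.

**Remark 2.** The TPO estimator is therefore minimax optimal up to a universal constant whenever $\rho\ge\sqrt{(t+\log m)/N}$ or $\rho=0$. At the remaining radii, it is optimal up to a factor $(1+\log m)^{1/4}$ in the error. The three terms of (3) come from fitting the pooled data, fitting a small group that the adversary upweights, and identifying which group is worst.

### 3.3 The Exact Wasserstein Objective

Here all groups have size $n$, and $\rho_g^X>0$.

**Assumption 3 (Curvature).** $R^{\rm ex}$ is $\mu$-strongly convex on $\Theta$.

Under Wasserstein duality, this follows from coverage over the transport balls, the form of coverage used by Xu et al. (2025).

**Theorem 3 (Exact tri-level objective).** *There are universal constants $m_0,C_0$ such that the following hold for $m\ge m_0$ and $n\ge C_0\log^3m$.*

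*(a) Suppose that Assumptions 1 and 3 hold, $d\le\sqrt m$, and $n\le m^A$ for some $A\ge1$. With probability at least $1-1/m$, the estimator $\tilde\theta$ of Section 4 satisfies*
$$\|\tilde\theta-\theta^{\rm ex}\|^2\le\frac{C_AM}{\mu}\left[\frac1{\sqrt{n\log m}}+\rho\sqrt{\frac{d\log m}{n}}\right],$$
*where $C_A$ depends only on $A$.*

*(b) Consider the normalized problem with $d=2$, $\lambda=1/16$, $\rho\le1/2$, $\rho_g^S\le1/4$ and any common radius $\rho^X>0$. For every estimator $\check\theta$, there is an instance satisfying Assumptions 1 and 3 on which, with probability greater than $1/100$,*
$$\|\check\theta-\theta^{\rm ex}\|^2\ge c\left[\frac1{\sqrt{n\log m}}+\rho\sqrt{\frac{\log m}n}\right].$$

*(c) In the setting of (b) with $\rho=0$, there is such an instance on which $\|\hat\theta^{\rm ex}-\theta^{\rm ex}\|^2\ge c/\sqrt n$ with probability at least $1/2$.*

The proof is in Appendices A.3 and A.4. At $\rho=0$ and fixed $d$, fixing the multipliers thus changes the optimal error from $(n\log m)^{-1/4}$ to $(mn)^{-1/2}$.

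## 4 Implementation Algorithm

### 4.1 Tractable Objective

We first write the exact risk as an integral of positive parts of means. Fix $g$ and $\theta$, and put $\Gamma=M/\rho_g^X$. For $q>0$, define
$$Y_q(U)=-\frac{\gamma}{M}\,\partial_\gamma^+\ell_\theta^g(U;\gamma)\Big|_{\gamma=q\Gamma},\qquad p_q=\mathbb E_{P_g}Y_q,$$
where $\partial_\gamma^+$ is the right derivative.

**Proposition 1 (Integral form).** *We have $Y_q\in[0,1]$ and*
$$R_g^{\rm ex}(\theta)=M+\mathbb E_{P_g}\ell_\theta^g(U;\Gamma)-M\int_0^1[q-p_q]_+\frac{dq}{q}.\tag{4}$$
*The same identity holds for the empirical distribution.*

The proof is in Appendix A.3.

### 4.2 Optimization Algorithm

Set
$$n'=\lfloor n/2\rfloor,\quad\nu=n'/2,\quad k=1+\tfrac1{50}\log m,\quad q_0=8k/n',\quad T_q=\sqrt{\nu k/q}.$$
Let $\mathcal N\subset\Theta$ be a $(2B/n)$-net with at most $(n+1)^d$ points.

**(i) Splitting.** In each group, reserve $n'$ observations as a pilot sample. Draw $J\sim{\rm Poisson}(\nu)$ independently and take $J$ further observations $U_1,\dots,U_J$. If $J>n'$ in any group, return $\theta_{\rm ref}$.

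**(ii) Debiasing.** For each group, each $\theta\in\mathcal N$ and each $q\in[q_0,1]$, put $X_j=q-Y_q(U_j)$ and
$$\Pi(s)=\prod_{j\le J}\Big(1+\frac{\mathrm isX_j}{\nu}\Big),\qquad V_q=\frac1{2\nu}\sum_{j\le J}X_j+\frac1\pi\int_{1/n}^{T_q}\frac{1-\operatorname{Re}\Pi(s)}{s^2}\,ds.$$
Let $\tilde V_q=V_q$ if the pilot mean of $Y_q$ is at most $2q$, and let $\tilde V_q=0$ otherwise. Using all observations of the group in the middle term, define
$$\bar R_g(\theta)=M+\frac1n\sum_i\ell_\theta^g(U_i;\Gamma)-M\int_{q_0}^1\tilde V_q\frac{dq}q.$$

**(iii) Policy selection.** Let $D_g(\theta)$ be $\bar R_g(\theta)-\hat R_g^{\rm ex}(\theta)$ clipped to $[-b,b]$, where $b=Mm^{3/16}/\sqrt n$. Return
$$\tilde\theta\in\arg\min_{\theta\in\mathcal N}\tilde R(\theta),\qquad\tilde R(\theta)=\hat R^{\rm ex}(\theta)+\frac1m\sum_gD_g(\theta).$$

## 5 Related Work

**Robust Preference Optimization.** The closest result is Theorem 1 of Jian and Yang (2026), whose model and strong-convexity argument we use. Xu et al. (2025) obtain $n^{-1/4}$ rates for Wasserstein and KL DPO and ask whether they can be improved. Sahu and Wells (2025) report squared error $\widetilde O(d/n)$ for robust objectives over a single population. Theorem 2 rules out such a uniform rate for adversarial group weights at a fixed radius. Our quadratic minorant follows the analysis of the logistic loss in Zhu et al. (2023), and localization is a standard technique (Bartlett et al., 2005).

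**Distributionally Robust Optimization.** Guo et al. (2025) prove a $(d/n_{\min})^{1/4}$ bound for conditional group DRO and then derive faster rates. In their model, the groups share a smooth term and differ by linear terms. The TPO risks have no such structure. Soma et al. (2022) give lower bounds on the excess risk of group DRO, and Luong et al. (2026) give root-$n$ bounds for empirical transport-robust values.

**Nonsmooth Functional Estimation.** Logarithmic gains through approximation, with lower bounds by moment matching, go back to Lepski et al. (1999) and Cai and Low (2011). See also Jiao et al. (2018). The unbiased product $\Pi$ is the Poisson estimator (Beskos et al., 2006). We apply these tools to the integral (4), and construct instances that convert an error in a robust value into a square-root error in its minimizer.

## 6 Conclusion

With fixed penalties, the fourth-root rate of TPO comes entirely from the group level, and (3) gives its minimax dependence on the radius and the group sizes. Optimizing the transport multipliers adds a second fourth-root term, which debiasing reduces by an optimal logarithmic factor.

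## References

- Bartlett, Bousquet and Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B.*
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Fan (1953). Minimax theorems. *PNAS.*
- Guo, Wang, Hu and Bach (2025). arXiv:2507.09905.
- Jian and Yang (2026). TPO: Tri-level distributionally robust learning for OOD direct preference optimization. arXiv:2610.28229.
- Jiao, Han and Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory.*
- Klein and Rio (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.*
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *PTRF.*
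- Luong, Nguyen, Ta, Dam and Tran (2026). arXiv:2611.38654.
- Rafailov et al. (2023). Direct preference optimization. *NeurIPS.*
- Sahu and Wells (2025). arXiv:2509.19104.
- Soma, Gatmiry, Gupta and Jegelka (2022). arXiv:2212.13669.
- Xu et al. (2025). Robust LLM alignment via distributionally robust direct preference optimization. *NeurIPS.*
- Zhu, Jiao and Jordan (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML.*

## A Proofs

### A.1 Proof of Theorem 1

We use two published results.

- **Talagrand's inequality** (Klein and Rio, 2005). Let $Z$ be the supremum of a separable family of sums of independent centered variables, not necessarily identically distributed. If every summand is bounded by $b$ in absolute value and every sum has variance at most $v$, then $Z\le C(\mathbb EZ+\sqrt{vt}+bt)$ with probability at least $1-e^{-t}$.
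- **The minimax theorem** (Fan, 1953). If $F(\theta,\nu)$ is continuous and convex in $\theta$ on a compact convex set, and affine in $\nu$ on a convex set, then $\min_\theta\sup_\nu F=\sup_\nu\min_\theta F$.

**Lemma 1 (Weighted quadratic minorants).** *Fix $\theta^\circ\in\Theta$ and $r\ge0$, and put $\mathcal D=\Theta-\theta^\circ$. Let $(x_i,s_i)$ be independent, with $\|x_i\|\le G$ and $|s_i|\le1$. Let $w_i=a_i+b_i$ be deterministic weights with $0\le a_i\le1/N$, $0\le b_i\le r/n_1$ and $\sum_ib_i\le r$. Suppose that*
$$\Sigma:=\sum_iw_i\mathbb Ex_ix_i^\top\succeq\beta^2\lambda I,\qquad\sum_iw_i\mathbb E[s_i\langle x_i,\Delta\rangle]\ge0\quad\text{for all }\Delta\in\mathcal D.$$
*Define*
$$\Psi(\Delta)=\sum_iw_i\Big[s_i\langle x_i,\Delta\rangle+\frac\kappa2\langle x_i,\Delta\rangle^2\Big],\qquad V=\frac{d+t}N+\frac r{n_1}\Big(\min\Big\{d,\frac{4C_\phi^2r}\lambda\Big\}+t\Big).$$
*For fixed $W,L\ge0$, with probability at least $1-\delta/e$, every $\Delta\in\mathcal D$ with $\Psi(\Delta)\le W+L\|\Delta\|_\Sigma$ satisfies*
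$$\|\Delta\|_\Sigma^2\le C\Big(\frac{V+L^2}{\kappa^2}+\frac W\kappa\Big).$$

*Proof.* Fix $\tau>0$. Let $Z$ be the supremum of $\mathbb E\Psi-\Psi$ over $\{\Delta\in\mathcal D:\|\Delta\|_\Sigma\le\tau\}$. The map $a\mapsto s_ia+\kappa a^2/2$ vanishes at zero and is $2$-Lipschitz on $[-M,M]$. Symmetrization and contraction give
$$\mathbb EZ\le4\tau\Big(\sum_iw_i^2l_i\Big)^{1/2},\qquad l_i=\mathbb E\|x_i\|_{\Sigma^{-1}}^2 .$$
Since $\sum_iw_il_i=d$ and $l_i\le4C_\phi^2/\lambda$,
$$\sum_iw_i^2l_i\le\frac2N\sum_ia_il_i+\frac{2r}{n_1}\sum_ib_il_i\le2V.$$

Also, $\bar w:=\max_iw_i\le V/t$. The centered summands are bounded by $4M\bar w$, and their total variance is at most $4\bar w\tau^2$. Talagrand's inequality therefore gives $Z\le C(\tau\sqrt V+MV)$ with probability at least $1-\delta/e$.

On this event, suppose that some $\Delta$ as in the statement has $\|\Delta\|_\Sigma>\tau$. Then $\Delta'=\tau\Delta/\|\Delta\|_\Sigma$ lies in $\mathcal D$. Convexity and $\Psi(0)=0$ give $\Psi(\Delta')\le W+L\tau$. Since $\mathbb E\Psi(\Delta')\ge\kappa\tau^2/2$, we obtain
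$$\kappa\tau^2/2\le W+L\tau+C(\tau\sqrt V+MV).$$
Because $M\le1/\kappa$, this is impossible when $\tau^2$ is a sufficiently large constant multiple of $(V+L^2)/\kappa^2+W/\kappa$. ∎

For $r\in\{0,\rho\}$, let $R^{(r)}$ be the objective with group radius $r$, and let $\theta^{(r)}$ be its minimizer.

**Lemma 2 (Freezing the adversary).** *The function $R^{(r)}$ is $\mu$-strongly convex. Moreover, for every $\epsilon>0$ there is a deterministic $\theta^\circ\in\Theta$ with $\|\theta^\circ-\theta^{(r)}\|\le\epsilon$ and the following property. On an enlarged probability space, there are a function $\Psi$ as in Lemma 1 and a variable $\Xi\ge0$ with $\mathbb E\Xi\le\epsilon$ such that, for all $\theta\in\Theta$,*
$$\Psi(\theta-\theta^\circ)\le\hat R^{(r)}(\theta)-\hat R^{(r)}(\theta^\circ)+4r\max_g|\hat R_g(\theta^\circ)-R_g(\theta^\circ)|+\Xi.\tag{5}$$

*Proof.* For each $\tau\in\Theta$, fix the adversary's optimal choices at $\tau$: weights $\omega^\tau$, perturbations $\zeta_{g,\tau}(U)$, and branches $\varepsilon_{g,\tau}(U)$ of (1). Put $x_{g,\tau}=\beta z(h+\zeta_{g,\tau})$ and
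$$\mathcal L_{g,\tau}(\theta;U)=\gamma_g\rho_g^X+\varphi(\langle x_{g,\tau},\theta-\theta_{\rm ref}\rangle)+\varepsilon_{g,\tau}\langle x_{g,\tau},\theta-\theta_{\rm ref}\rangle-\tfrac{\gamma_g}2\|\zeta_{g,\tau}\|^2 .$$
This function is at most $\gamma_g\rho_g^X+\ell_\theta^g(U;\gamma_g)$, with equality at $\theta=\tau$. Hence $R^{(r)}=\max_\tau F_\tau$, where $F_\tau=\sum_g\omega_g^\tau\mathbb E_{P_g}\mathcal L_{g,\tau}$. Each $F_\tau$ is smooth and, by Assumption 2, $\mu$-strongly convex. This proves the first claim.

Let $\epsilon_0>0$. The minimax theorem gives a finitely supported probability measure $\nu$ on $\Theta$ such that $F=\sum_\tau\nu(\tau)F_\tau$ satisfies
$$\min_\Theta F\ge R^{(r)}(\theta^{(r)})-\epsilon_0.$$
Let $\theta^\circ$ minimize $F$ over $\Theta$. Since $F\le R^{(r)}$, strong convexity gives $\|\theta^\circ-\theta^{(r)}\|\le\sqrt{2\epsilon_0/\mu}$. Put $\bar\omega=\sum_\tau\nu(\tau)\omega^\tau$, which is a feasible weight vector. Then
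$$F(\theta^\circ)\le\sum_g\bar\omega_gR_g(\theta^\circ)\le R^{(r)}(\theta^\circ)\le F(\theta^\circ)+\epsilon_1,\qquad\epsilon_1=\epsilon_0+G\sqrt{2\epsilon_0/\mu}.\tag{6}$$

Ignore groups with $\bar\omega_g=0$. Give observation $i$ of group $g$ the weight $w_i=\bar\omega_g/n_g$. Independently draw an index $\tau_i$ with law $\nu(\tau)\omega_g^\tau/\bar\omega_g$, and define
$$\hat F(\theta)=\sum_iw_i\mathcal L_{g(i),\tau_i}(\theta;U_i).$$
Then $\mathbb E\hat F=F$ and $\hat F\le\sum_g\bar\omega_g\hat R_g\le\hat R^{(r)}$.

Let $x_i=x_{g(i),\tau_i}(U_i)$, and let $s_i$ be the slope of the chosen branch at the margin $\langle x_i,\theta^\circ-\theta_{\rm ref}\rangle$. Taylor's theorem gives
$$\Psi(\theta-\theta^\circ)\le\hat F(\theta)-\hat F(\theta^\circ).$$
The weight conditions of Lemma 1 hold with $a_i=\min\{\bar\omega_g,\alpha_g\}/n_g$ and $b_i=[\bar\omega_g-\alpha_g]_+/n_g$. The covariance condition is Assumption 2 averaged over $\nu$. The remaining condition is the first-order optimality of $\theta^\circ$ for $F$.

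Finally, $\Xi_0=\sum_g\bar\omega_g\hat R_g(\theta^\circ)-\hat F(\theta^\circ)$ is nonnegative, and $\mathbb E\Xi_0\le\epsilon_1$ by (6). Every feasible $\omega$ has $\|\omega-\bar\omega\|_1\le4r$, so (6) also gives
$$\hat R^{(r)}(\theta^\circ)-\sum_g\bar\omega_g\hat R_g(\theta^\circ)\le\epsilon_1+4r\max_g|\hat R_g(\theta^\circ)-R_g(\theta^\circ)|.$$
Thus (5) holds with $\Xi=\Xi_0+\epsilon_1$. Taking $\epsilon_0$ small completes the proof. ∎

*Proof of Theorem 1.* The minimum in (2) is deterministic, so it suffices to prove its two bounds separately. In both cases, Markov's inequality gives $\Xi\le4\epsilon/\delta$ with probability at least $1-\delta/4$. We choose $\epsilon$ so small that all terms involving it are absorbed by $(d+t)/(\kappa\mu N)$.

First take $r=\rho$. By Hoeffding's inequality, simultaneously for all $g$,
$$|\hat R_g(\theta^\circ)-R_g(\theta^\circ)|\le M\sqrt{\frac{3t+2\log g}{2n_g}}\le2Mu,$$
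except with probability $2e^{-3t}\sum_gg^{-2}\le\delta/6$. Since $\hat\theta$ minimizes $\hat R$, (5) gives
$$\Psi(\hat\theta-\theta^\circ)\le8\rho Mu+4\epsilon/\delta.$$
Apply Lemma 1 with $L=0$, and use $\|\Delta\|^2\le\|\Delta\|_\Sigma^2/(\beta^2\lambda)$. This gives (2) with the second entry of the minimum. The total failure probability is at most $\delta/e+\delta/4+\delta/6<\delta$.

Next take $r=0$. The difference $\hat R-\hat R^{(0)}=\max_\omega\sum_g(\omega_g-\alpha_g)\hat R_g$ is $2\rho G$-Lipschitz. Optimality of $\hat\theta$ and (5) give
$$\Psi(\hat\theta-\theta^\circ)\le2\rho G\|\hat\theta-\theta^\circ\|+\Xi\le2\sqrt{\rho\chi}\,\|\hat\theta-\theta^\circ\|_\Sigma+\Xi.$$
Lemma 1 therefore bounds $\|\hat\theta-\theta^{(0)}\|^2$ by $C[(d+t)/N+\rho\chi]/(\kappa\mu)$.

The population difference $R-R^{(0)}$ is also $2\rho G$-Lipschitz. Strong convexity gives
$$\|\theta^\star-\theta^{(0)}\|^2\le(4\rho G/\mu)^2=16\rho\chi/(\kappa\mu).$$
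The triangle inequality proves (2) with the first entry of the minimum. ∎

### A.2 Proof of Theorem 2

**Lemma 3 (Testing).** *Fix a universal constant $c_0>0$. Suppose instances are indexed by $b\in[0,\infty)^k$ with $\|b\|\le c_0$, and that*
$$\|\theta^\star(b)-\theta^\star(b')\|\ge\|b-b'\|,\qquad{\rm KL}(\mathbb P_b\|\mathbb P_{b'})\le I\|b-b'\|^2,$$
*where $\mathbb P_b$ is the law of the full sample. Then every estimator has squared error at least $c\min\{1,(k+t)/I\}$ with probability greater than $\delta$ on some instance.*

*Proof.* Take two points at squared distance $\min\{c_0^2,t/(10I)\}$. By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least $e^{-t/10}/4>\delta$. This proves the claim for bounded $k$, and proves the $t$ term in general.

For large $k$, the Varshamov–Gilbert bound gives at least $e^{k/8}$ points of $\{0,w\}^k$ at pairwise distance at least $w\sqrt k/2$. With $w^2=c\min\{1/k,1/I\}$, Fano's inequality gives error probability at least $1/2$. ∎

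**Building blocks.** Index the coordinates by $0,\dots,d-1$. The features will not depend on the prompt, so the optimal perturbation is zero. Put
$$\Lambda(x)=\log\frac{1+e^x}2,\qquad f_{a,y}(x)=\Lambda(ax)-yax.$$

For $a\in(0,1]$ and $y\in[3/8,5/8]$, a *comparison of type $(a,j,y)$* in group $g$ has $z=ae_j$ with probability $y/(1-\rho_g^S)\in[3/8,5/6]$, and $z=-ae_j$ otherwise. It is realized by two responses with features $ae_j$ and $0$. By (1), its expected loss is at least $\log2+f_{a,y}(\theta_j)$, with equality if $\theta_j\ge0$. A *null comparison* has $z=0$ and loss $\log2$.

Replacing the expected losses by these lower bounds gives smooth convex surrogates $S_g\le R_g$, with equality on the nonnegative orthant. We repeatedly use the following saddle-point criterion.

> **(SP)** Suppose $\theta\in\Theta$ minimizes $\sum_g\omega_gS_g$, the weights $\omega$ maximize $\sum_g\omega_gS_g(\theta)$ over $\mathcal U$, and $S_g(\theta)=R_g(\theta)$ for all $g$. Then $\theta$ minimizes $R$.

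Indeed, $R(\theta')\ge\sum_g\omega_gS_g(\theta')\ge\sum_g\omega_gS_g(\theta)=R(\theta)$ for every $\theta'\in\Theta$.

Each group will draw:

- type $(1,0,\sigma(1/2))$ with probability $q_g\in[1/8,3/8]$;
- type $(1,j,y_j)$ with probability $\lambda$ for each $j\ge1$, where $y_j=1/2$ unless stated otherwise;
- extra comparisons, specified below, with total probability at most $1/4$;
- a null comparison with the remaining probability, which is at least $1/4$.

Assumptions 1 and 2 then hold. Every weighted surrogate is minimized at $\theta_0=1/2$. There, coordinate $0$ contributes $-H_0q_g$ to $S_g$, where $H_0=-f_{1,\sigma(1/2)}(1/2)>0$. We will also use
$$x/6\le\sigma(x)-1/2\le x/4,\qquad|f_{a,y}(x)|\le ax\qquad(0\le x\le1).$$

It suffices to establish each of the three terms in (3), capped at $1$.

**The pooled term.** Take $q_g=1/4$, no extra comparisons, and $y_j=1/2+b_j$ for $1\le j\le d-1$. All surrogates coincide, so (SP) gives $\sigma(\theta_j^\star)=1/2+b_j$ when $c_0$ is small. Lemma 3 applies with $k=d-1$ and $I=CN\lambda$. This gives the first term. If $\rho=0$, the proof is complete, so assume $\rho>0$.

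**The small-group term.** If $\chi<16$, this term is at most $16\chi\min\{\chi,u_*\}$ and is covered by the last term.

Otherwise, put $k=\lfloor\min\{d-1,\rho/(4\lambda)\}\rfloor\ge c\min\{d,\chi\}$. Take $q_1=1/8$ and $q_g=3/8$ for $g>1$. Give group $1$ an extra comparison of type $(1,j,1/2+b_j)$ with probability $\lambda/\rho$ for each $j\in[k]$.

For feasible weights with $\omega_1=\alpha_1+\rho\le1$, the weighted surrogate is minimized at
$$\sigma(\theta_j)=\frac12+\frac{\omega_1}{\rho+\omega_1}b_j\quad(j\in[k]),\qquad\theta_j=0\quad(j>k).$$
The coefficient of $b_j$ lies in $[1/2,1]$. At this point, $S_1-S_g\ge H_0/4-3c_0/2>0$ for $g>1$ and small $c_0$, and the other surrogates coincide. Thus (SP) applies. Lemma 3 with $I=Cn_1\lambda/\rho$ gives the second term.

**The worst-group term.** We seek a set $\mathcal S=\{1,\dots,l\}$ with $l\le m/2$ such that
$$u_*^2n_l\le3(t+\log l),\qquad\alpha(\mathcal S)u_*\le2\rho.\tag{7}$$

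Suppose first that $\rho\ge\sqrt{(t+\log m)/N}$. Let $j$ attain the maximum defining $u$, and take $l=\lfloor\sqrt j\rfloor$. The first inequality follows from $n_l\le n_j$ and $\log j\le2\log l+2t$. Since $N\ge mn_l/2$ and $l^2\le m$,
$$\alpha(\mathcal S)u\le l\sqrt{\frac{n_l}N}\sqrt{\frac{t+\log m}N}\le\sqrt2\rho.$$

For smaller $\rho$, take $l=1$. The first inequality in (7) holds. If the second fails, then $\chi u_*\le2t/(\lambda N)$, and the pooled term already gives the required bound. We may therefore assume (7).

Set
$$v=\min\{\chi,u_*,1/\chi\}\le1,\qquad a=c_2\sqrt{v/\chi},\qquad s_0=[\alpha(\mathcal S)-\rho]_+,$$
where $c_2$ is a small constant. Groups in $\mathcal S$ receive the extra type $(a,1,5/8)$ with probability $(1-s_0)/8$. All other groups receive $(a,1,3/8)$ with probability $s_0/8$. If $\omega(\mathcal S)=s\ge s_0$, the derivative of the weighted surrogate at $\theta_1=x$ is
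$$\lambda\big(\sigma(x)-\tfrac12\big)+a\pi_s\big(\sigma(ax)-\tfrac12\big)-\frac{a(s-s_0)}{64},\qquad\pi_s=\frac{s(1-s_0)+(1-s)s_0}8\le\frac s4.\tag{8}$$

Under the *null hypothesis*, take $q_g=1/4+c_1v$ on $\mathcal S$ and $q_g=1/4$ elsewhere, for a small constant $c_1$. At $\theta=e_0/2$, the groups in $\mathcal S$ have the smallest surrogates. The adversary removes as much weight from them as it can, leaving $s=s_0$. By (8) and (SP), $\theta_1^\star=0$.

Under *alternative $g\in\mathcal S$*, change only $q_g$, to $1/4-c_1v$. Consider the weights that move mass $\rho$ to $g$, taking it first from $\mathcal S\setminus\{g\}$ and then from outside $\mathcal S$. They have
$$s=\max\{\alpha(\mathcal S),\alpha_g+\rho\},\qquad\rho\le s-s_0\le2\rho.$$
By (7), $a^2\pi_s\le c_2^2v(\alpha(\mathcal S)+\rho)/(4\chi)\le\lambda$. Hence the root $x$ of (8) satisfies
$$a\chi/128\le x\le3a\chi/64,\qquad a\chi=c_2\sqrt{\chi v}\le c_2.$$

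At this root, the extra comparisons change each surrogate by at most $ax\le c_2^2v$. Choose $c_2^2\le c_1H_0/4$. Then group $g$ has the largest surrogate, the groups outside $\mathcal S$ tie below it, and the remaining groups tie lowest. The proposed weights are thus worst-case, and (SP) gives $\theta_1^\star\ge c\sqrt{\chi v}$.

It remains to show that the hypotheses cannot be distinguished. One observation from the altered group has chi-square divergence at most $Cc_1^2v^2$ from its null law. Let $\bar{\mathcal L}$ be the likelihood ratio of the uniform mixture of alternatives to the null. Independence of the groups and (7) give, for small $c_1$,
$$\mathbb E_0\bar{\mathcal L}^2\le1+l^{-1}\exp(Cc_1^2v^2n_l)\le2e^{t/2}.$$
By Cauchy–Schwarz, an event with null probability at most $\delta$ has mixture probability at most $(2\sqrt{e\delta})^{1/2}<0.6$. So no test has error at most $\delta$ under the null and under every alternative. The resulting squared error is at least
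$$c\chi v=c\min\{1,\chi^2,\chi u_*\},$$
which is the third term. ∎

### A.3 Proofs of Proposition 1 and Theorem 3(a)

*Proof of Proposition 1.* The function $\gamma\mapsto\ell_\theta^g(U;\gamma)$ is convex and nonincreasing, with range of length at most $M$. Hence $0\le-\gamma\,\partial_\gamma^+\ell_\theta^g\le M$, so $Y_q\in[0,1]$.

The convex function $\gamma\mapsto\gamma\rho_g^X+\mathbb E\ell_\theta^g(U;\gamma)$ has right derivative $(M/\gamma)(q-p_q)$ at $\gamma=q\Gamma$. This is nonnegative for $q\ge1$. Its infimum is therefore its value at $\Gamma$ minus the integral over $(0,\Gamma)$ of the positive part of its derivative. Changing variables gives (4). ∎

For the analysis, extend the non-pilot sample of each group to an infinite i.i.d. sequence, so that $J$ need not be truncated. The resulting estimator agrees with the algorithm except with probability $me^{-n'/6}\le1/(2m)$, by the Poisson tail bound.

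**Lemma 4 (Bias and variance in one group).** *For each fixed $g$ and $\theta$,*
$$\|\hat R_g^{\rm ex}-R_g^{\rm ex}\|_{L^2}\le\frac{CM}{\sqrt n},\qquad|\mathbb E\bar R_g-R_g^{\rm ex}|\le\frac{CM}{\sqrt{n\log m}},\qquad\|\bar R_g-R_g^{\rm ex}\|_{L^2}\le\frac{C_AMm^{1/16}}{\sqrt n}.$$

*Proof.* Fix $q\in(0,1]$, and write $p=p_q$ and $x=q-p$. The full-sample mean $\hat p$ of $Y_q$ has variance at most $p/n$. We claim that
$$\|[q-\hat p]_+-[x]_+\|_{L^2}\le\sqrt{2q/n}.$$
For $p\le2q$, this follows from the variance bound. For $p>2q$, the squared error is at most $q^2\mathbf 1\{\hat p<p/2\}$, and Chebyshev's inequality applies. Substituting into (4) and using Minkowski's inequality proves the first assertion.

Now let $q\ge q_0$, so that $T_q\le n'/4$. The second moment $v=\mathbb EX_j^2$ satisfies $v\le\min\{1,p+q\}$. The Poisson generating function gives
$$\mathbb E\Pi(s)=e^{\mathrm isx},\qquad\mathbb E|\Pi(s)|^2=e^{s^2v/\nu}.$$
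Since
$$[x]_+=\frac x2+\frac1\pi\int_0^\infty\frac{1-\cos(sx)}{s^2}\,ds,$$
we have
$$|\mathbb EV_q-[x]_+|\le\frac1{2\pi n}+\frac2{\pi T_q}\le\frac1{T_q}.$$
Minkowski's inequality and $e^y-1\le ye^y$ give
$${\rm sd}(V_q)\le\frac1{2\sqrt\nu}+\frac1\pi\int_{1/n}^{T_q}\frac{\sqrt{e^{s^2v/\nu}-1}}{s^2}\,ds\le\frac{C\log n}{\sqrt n}\,e^{k(1+p/q)/2}.$$

Let $\pi_q$ be the probability that the pilot mean is at most $2q$. The pilot is independent of $V_q$. The multiplicative Chernoff bounds give the following.

- If $p\le q$, then $1-\pi_q\le e^{-n'q/3}$. Hence $(1-\pi_q)[x]_+\le1/T_q$ and $(1-\pi_q)[x]_+^2\le C/n^2$. Both quantities vanish if $p>q$.
- If $p>4q$, then $\pi_q\le e^{-n'p/8}\le e^{-kp/q}$. Hence $\pi_qe^{k(1+p/q)}\le e^{5k}$ for every $p$.

Consequently,
$$|\mathbb E\tilde V_q-[x]_+|\le\frac2{T_q},\qquad\|\tilde V_q-[x]_+\|_{L^2}\le\frac{Ce^{5k/2}\log n}{\sqrt n}.$$

The omitted range $q<q_0$ contributes at most $Mq_0$ to (4). The bias of $\bar R_g$ is therefore at most $M(q_0+4/\sqrt{\nu k})$. This is at most $CM/\sqrt{n\log m}$, because $n\ge C_0\log^3m$.

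Its $L^2$ error is at most $CMe^{5k/2}n^{-1/2}\log^2n$. The third assertion follows from $e^{5k/2}\le Cm^{1/20}$ and $n\le m^A$. ∎

*Proof of Theorem 3(a).* Clipping a variable $X$ to $[-b,b]$ changes its mean by at most $\mathbb EX^2/b$. By Lemma 4,
$$|\mathbb E(\hat R_g^{\rm ex}+D_g)-R_g^{\rm ex}|\le\frac{CM}{\sqrt{n\log m}}+\frac{C_AMm^{-1/16}}{\sqrt n}\le\frac{C_AM}{\sqrt{n\log m}}.$$

Changing one observation changes $\hat R_g^{\rm ex}$ by at most $M/n$. The variables $D_g$ are independent across groups and bounded by $b$. Put $H=\log(12m^2|\mathcal N|)\le C_Ad\log m$. McDiarmid's and Hoeffding's inequalities show that, with probability at least $1-1/(2m)$, both of the following hold throughout $\mathcal N$:
$$\max_g|\hat R_g^{\rm ex}-R_g^{\rm ex}|\le CM\sqrt{H/n},$$
$$\Big|\frac1m\sum_g(\hat R_g^{\rm ex}+D_g-R_g^{\rm ex})\Big|\le\frac{C_AM}{\sqrt{n\log m}}+CM\sqrt{\frac H{mn}}+Cb\sqrt{\frac Hm}\le\frac{C_AM}{\sqrt{n\log m}}.$$
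The last step uses $d\le\sqrt m$.

Write each objective as its $\alpha$-average plus $\max_\omega\sum_g(\omega_g-\alpha_g)(\cdot)$. This gives
$$\max_{\mathcal N}|\tilde R-R^{\rm ex}|\le C_AM\Big[\frac1{\sqrt{n\log m}}+\rho\sqrt{\frac{d\log m}n}\Big].$$
The net contains a point whose excess risk is at most $2GB/n=M/n$. Hence the excess risk of $\tilde\theta$ is at most twice the displayed bound plus $M/n$. Assumption 3 completes the proof. ∎

### A.4 Proof of Theorem 3(b) and (c)

**The instance.** Put $p_0=1/64$ and $c_*=\rho^X/p_0$, and let $\eta\in(0,1]$. Every clean prompt has $h=0$. A *movable comparison* with direction $j$ and cost $c'$ has
$$\phi(h,y^+)=0,\qquad\phi(h,y^-)=e_j\mathbf 1\{\|h\|^2/2\ge c'\}.$$
Group $g$ draws:

- types $(1,0,5/8)$ and $(1,1,y)$, each with probability $1/4$;
- a movable comparison with direction $0$ and cost $c_*$, with probability $p_g$;
- a movable comparison with direction $1$ and cost $\eta c_*$, with probability $1/8$;
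- a null comparison otherwise.

The first two types provide the curvature in Assumption 3. The remaining part of $R_g^{\rm ex}$ is convex, being a partial minimum of a jointly convex function of $(\theta,\gamma)$.

Let $\xi_g=[p_0-p_g]_+$, and suppose $\xi_g\le\eta/8$. After rescaling $\gamma$ by $c_*$, the movable comparisons and the budget contribute at least
$$\inf_{\gamma>0}\Big\{\gamma p_0+p_g[\Lambda(\theta_0)-\gamma]_++\tfrac18[\Lambda(\theta_1)-\gamma\eta]_+\Big\}$$
to $R_g^{\rm ex}-\log2$, with equality for $\theta\ge0$. Bound the two positive-part terms from below by their linear versions, with coefficients $p_0-\xi_g$ and $\xi_g/\eta$. The terms in $\gamma$ cancel, and we obtain
$$R_g^{\rm ex}\ge S_g:=\log2+\tfrac14f_{1,5/8}(\theta_0)+\tfrac14f_{1,y}(\theta_1)+(p_0-\xi_g)\Lambda(\theta_0)+\frac{\xi_g}\eta\Lambda(\theta_1).\tag{9}$$

Equality holds on $\Omega=\{\theta\in\Theta:\theta_0\ge1/3,\ 0\le\theta_1\le\eta/6\}$. Indeed, $0\le\Lambda(\theta_1)\le\eta\Lambda(\theta_0)$ there. We may take $\gamma=\Lambda(\theta_0)$ if $p_g\ge p_0$, and let $\gamma$ tend to $\Lambda(\theta_1)/\eta$ otherwise.

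On $\Omega$, $S_g$ is a nonincreasing affine function of $\xi_g$, and this function is the same for all groups. Any $\omega\in\mathcal U$ minimizing $\bar\xi=\sum_g\omega_g\xi_g$ is therefore worst-case throughout $\Omega$. Its weighted surrogate is minimized at
$$\sigma(\theta_0)=\frac{5/8}{1+4(p_0-\bar\xi)},\qquad\sigma(\theta_1)=\frac y{1+4\bar\xi/\eta}.\tag{10}$$
Here $\theta_0\in[0.35,0.52]$. By (SP), this point is $\theta^{\rm ex}$ whenever $0\le\theta_1\le\eta/6$.

**Proof of (b).** We use Lemma 1 of Cai and Low (2011). For even $K$, there are symmetric probability measures $\varpi_0,\varpi_1$ on $[-1,1]$ with the same first $K$ moments and
$$\int|x|\,d(\varpi_1-\varpi_0)=2D.$$
Here $D$ is the best uniform error in approximating $|x|$ on $[-1,1]$ by polynomials of degree $K$, and $D\asymp1/K$ by Bernstein's theorem. By symmetry, the means $\Phi_i=\int[x]_+\,d\varpi_i$ satisfy $\Phi_1-\Phi_0=D$. Take $K$ to be the least even integer at least $2\log m$.

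If $\rho>D/8$, apply Theorem 2 with $\delta=1/100$. Its instances have prompt-independent features, so they satisfy Assumption 3 and have $\theta^{\rm ex}=\theta^\star$. Since $n\ge C_0\log^3m$ and $\rho\ge c/\log m$, that theorem gives squared error at least $c\rho\sqrt{\log m/n}$. This dominates the other term in (b).

Now suppose $\rho\le D/8$. It suffices to prove a lower bound of order $(n\log m)^{-1/2}$. Set
$$w=c_3\sqrt{K/n},\qquad\eta=11\sqrt{wD},\qquad\vartheta=4w/\eta,\qquad y=\tfrac12\big(1+\vartheta(\Phi_1+D/4)\big),$$
for a small constant $c_3$. Since $\vartheta\le C(K^3/n)^{1/4}$, a large $C_0$ ensures that $\vartheta\le1/8$, $w\le p_0/2$ and $\eta\le1$.

Under prior $i$, draw $x_1,\dots,x_m$ independently from $\varpi_i$ and set $p_g=p_0-wx_g$. Then $\xi_g=w[x_g]_+\le\eta/8$, as (9) requires. With prior probability at least $1-16/(mD^2)$, the average of the $[x_g]_+$ is within $D/8$ of $\Phi_i$. Reweighting changes this average by at most $\rho$, so $|\bar\xi/w-\Phi_i|\le D/4$. On this event, (10) gives
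$$\sigma(\theta_1)-\frac12\in\begin{cases}[0,\ \vartheta D/4],&i=1,\\ [4\vartheta D/9,\ 3\vartheta D/4],&i=0.\end{cases}$$
In both cases, $0\le\theta_1\le9\vartheta D/2\le\eta/6$, so (10) identifies $\theta^{\rm ex}$. The two ranges of $\theta_1^{\rm ex}$ are separated by at least
$$c\vartheta D\ge c\sqrt{wD}\ge c(n\log m)^{-1/4}.$$

Relative to $x=0$, the likelihood ratio of one group's sample is $L_x=\prod_{j\le n}(1+x\psi(U_j))$. Here $\mathbb E_0\psi=0$ and $\mathbb E_0\psi^2\le70w^2$. Since $\mathbb E_0L_xL_{x'}=(1+xx'\mathbb E_0\psi^2)^n$, moment matching gives, for small $c_3$,
$$\mathbb E_0\Big(\int L_x\,d(\varpi_1-\varpi_0)\Big)^2\le4\sum_{j>K}\frac{(70nw^2)^j}{j!}\le e^{-2K}.$$
The two mixtures for one group are thus within total variation $m^{-2}$, and those for the full sample are within $1/m$.

An estimator that is within half the separation with probability at least $0.99$ on every instance would give a test with total error at most $0.02+32/(mD^2)$. For large $m$, this is smaller than $1-1/m$, a contradiction. ∎

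**Proof of (c).** Take $p_g=p_0$ for all $g$. Let $\hat p_g$ be the corresponding empirical frequency, and put $\hat\xi_g=[p_0-\hat p_g]_+$. The central limit theorem and uniform integrability give $\epsilon_n:=\mathbb E\hat\xi_g\asymp n^{-1/2}$. Set
$$\eta=12\sqrt{\epsilon_n},\qquad\vartheta=4\epsilon_n/\eta=\eta/36,\qquad y=\tfrac12+\vartheta.$$
By (10), $\sigma(\theta_1^{\rm ex})=1/2+\vartheta$.

As $m\to\infty$, uniformly over $n\ge C_0\log^3m$, the following hold with probability tending to one.

- In every group, the frequency of the movable comparison with direction $1$ is at least $1/16$, and $\hat\xi_g/\eta\le C\sqrt{\log m}\,n^{-1/4}\le1/16$. This follows from Hoeffding's inequality and a union bound.
- The average of the $\hat\xi_g$ is $(1+o(1))\epsilon_n$, by Chebyshev's inequality.
- The pooled frequencies of the other comparisons are within $n^{-1/2}=o(\vartheta)$ of their means, again by Chebyshev's inequality.

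On this event, the derivation of (9) applies with empirical frequencies. The pooled empirical surrogate is strictly convex, and its minimizer satisfies $\theta_0\in[1/3,0.6]$ and
$$\sigma(\theta_1)=\frac{y+o(\vartheta)}{1+\vartheta+o(\vartheta)}=\frac12+\frac\vartheta2+o(\vartheta).$$
This point lies in $\Omega$, so it is the unique minimizer of $\hat R^{\rm ex}$. Since $\sigma$ is $1/4$-Lipschitz, we conclude that $|\hat\theta_1^{\rm ex}-\theta_1^{\rm ex}|\ge\vartheta\ge cn^{-1/4}$. ∎

## B Limitations

First, the lower bounds are for a fixed margin bound, so we do not claim that the dependence on $\kappa$ is optimal. They are worst-case statements whose instances depend on the sample sizes, and a fixed instance may converge faster.

Second, a gap of $(1+\log m)^{1/4}$ remains when $0<\rho<\sqrt{(t+\log m)/N}$.

Third, Theorem 3 assumes many groups of equal size, and its lower bound is proved in dimension two. Its estimator searches a net whose size is exponential in $d$, so it establishes a statistical rate and is not a practical training method.
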